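\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{citedtheorem}{Theorem}
\renewcommand{\thecitedtheorem}{\Alph{citedtheorem}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Wc}{\mathcal{W}}

\title{When, and by how much, characterizations of\\ top trading cycles fail with identical houses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For housing markets with identical houses, Klaus (2026) gives a five-agent rule that satisfies \textsl{individual rationality}, \textsl{Pareto efficiency}, \textsl{group strategy-proofness}, \textsl{non-bossiness}, and \textsl{consistency}, and yet is not welfare equivalent to a top trading cycles (TTC) rule with fixed tie-breaking. We determine how far this example can be pushed. First, for a fixed population the last two properties have no welfare content: every rule with the first three properties is welfare equivalent to the restriction of a rule with all five. Second, for any number of agents and types, we list the type compositions for which the five properties characterize TTC rules up to welfare equivalence. Third, with $n$ agents and between $2$ and $n-2$ types, the number of welfare-distinct fixed-population rules lies between $2^{4K/n^4}$ and $2^{K^2}$, where $K$ is the number of feasible type allocations. Neither power of $K$ can be improved. Finally, in large two-type markets the average share of agents on which such a rule differs from the closest TTC rule can approach, but not exceed, $3-2\sqrt2$.
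\end{abstract}

\section{Introduction}

In the housing markets of \citet{ShapleyScarf1974}, a few properties suffice to single out Gale's top trading cycles (TTC) rule. \citet{Ma1994} proves that \textsl{individual rationality}, \textsl{Pareto efficiency}, and \textsl{strategy-proofness} do so when preferences are strict, and \citet{GoelTamura2025} study which restrictions on strict preferences preserve this result. When all weak preferences are allowed, \citet{Ehlers2014} obtains the TTC rules with fixed tie-breaking, up to welfare equivalence, by weakening \textsl{Pareto efficiency} and adding \textsl{non-bossiness} and \textsl{consistency}.

Between these two domains lies that of \citet{SandholtzTai2026}, where each house has a type and agents care only about types. \citet{Klaus2026} shows that both characterizations break down there. She changes a TTC rule at a single preference profile and obtains a rule that is \textsl{individually rational}, \textsl{Pareto efficient}, \textsl{group strategy-proof}, \textsl{non-bossy}, and \textsl{consistent}, but not welfare equivalent to any TTC rule with fixed tie-breaking. We refer to these as the \emph{five properties}. Her population has type composition $aaabb$, that is, three houses of one type and two of another. A computer search shows that no other two-type population with at most five agents has a counterexample on the problems involving all agents. If smaller coalitions also count, she has one for $aabb$. These results leave open which populations admit counterexamples, how many counterexamples there are, and whether they are all small perturbations of TTC rules.

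We answer these questions. Our first result identifies exactly what \textsl{non-bossiness} and \textsl{consistency} add, in terms of welfare, to the other three properties (Theorem~\ref{thm:content}). For a fixed population, with any number of types, they add nothing. For instance, the search of \citet[Appendix~C]{Klaus2026} finds, up to welfare equivalence, $528$ non-TTC rules with the first three properties for $aaabb$. Each of them is induced by a rule with all five.

Our second result is a complete classification (Theorem~\ref{thm:class}). Suppose that there are $n$ agents and $m\geq2$ types. On all coalitions, the five properties characterize TTC rules with fixed tie-breaking, up to welfare equivalence, if and only if $n\leq m+1$. For a fixed population, they do so if and only if $n\leq m+1$ or the type composition is $a\cdots ab$ or $aabb$. Hence five agents are minimal for a fixed-population counterexample whatever the number of types, and the minimal compositions are $aaabb$, $aaabc$, and $aabbc$. The proof uses no computer.

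Our third and fourth results measure the failure. Let $K$ be the number of feasible type allocations. If $2\leq m\leq n-2$, the five properties allow at least $2^{4K/n^4}$ and at most $2^{K^2}$ welfare-distinct rules for the population, and neither power of $K$ can be improved (Theorem~\ref{thm:count} and Proposition~\ref{prop:sharp}). If all types have equally many houses, the lower bound is doubly exponential in $n$, while there are only $(n!)^n$ tie-breaking structures. For two types with at least $5\log_2n$ houses each, we also determine, to within one agent, how far such a rule can be from the closest TTC rule on average over preference profiles (Theorem~\ref{thm:far}).

Two ideas drive the proofs. The first is to merge trading cycles, so that \textsl{consistency} has few groups to remove. \citet[Section~5.4]{Ehlers2014} and \citet[Appendix~B]{Klaus2026} use a single long trading cycle for this purpose at selected problems. We merge cycles at every problem. Cycles on disjoint sets of types cannot be merged, and the key step is to show that the first three properties already prevent such cycles from affecting each other (Proposition~\ref{prop:sep}). The second idea is to let one agent's tie-breaking depend on earlier trades, as control rights do in \citet{Papai2000} and \citet{PyciaUnver2017}.

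Section~\ref{sec:model} sets up the model. Section~\ref{sec:content} treats \textsl{non-bossiness} and \textsl{consistency}, Section~\ref{sec:class} contains the classification, and Section~\ref{sec:count} contains the quantitative bounds and concludes.

\section{Model}\label{sec:model}

We use the model of \citet{Klaus2026}. The \emph{population} $\Nc$ has $n$ agents. Agent $i$ owns house $h(i)$, whose type is $\tau_i$; we call him an \emph{owner of} $\tau_i$. There are $m$ types, and type $t$ has $q_t\geq1$ owners. The list of these numbers is the \emph{type composition}, which we write as a word such as $aabbc$ and consider up to relabeling of the types.

A \emph{coalition} is a non-empty set $N\subseteq\Nc$, and $T_N$ is the set of types owned in $N$. In a \emph{problem} $(N,R)$, each $i\in N$ has a linear order $R_i$ over $T_N$, and he compares houses by their types. A \emph{matching} for $N$ redistributes the houses of $N$ among its members, one to each. Viewed as a permutation, it splits into \emph{trading cycles}. It induces the \emph{type allocation} $x$, where $x_i$ is the type that $i$ receives, and type allocations induced by matchings are \emph{feasible}. The number of feasible type allocations for $\Nc$ is
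\[
K=\frac{n!}{\prod_t q_t!}.
\]
Agent $i$ \emph{stays} at $x$ if $x_i=\tau_i$, and \emph{trades} otherwise.

A \emph{rule} $f$ selects a matching $f(N,R)$ at each problem. A \emph{welfare rule} for $N$ selects a feasible type allocation at each preference profile of $N$. A rule induces one welfare rule for each coalition, and two rules are \emph{welfare equivalent} if they induce the same ones.

\subsection*{Properties}

Three of the five properties depend only on the induced welfare rules.

\begin{definition}[Admissible welfare rules]
A welfare rule $W$ for $N$ is \emph{admissible} if it satisfies the following at each profile $R$.
\begin{enumerate}[label=(\roman*),nosep]
\item \textsl{Individual rationality}: each agent $i$ weakly prefers $W_i(R)$ to $\tau_i$.
\item \textsl{Pareto efficiency}: no feasible type allocation is weakly preferred to $W(R)$ by all agents and strictly by one.
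\item \textsl{Group strategy-proofness}: there are no $S\subseteq N$ and $R'_S$ such that $W(R'_S,R_{-S})$ is weakly preferred to $W(R)$, according to $R$, by all members of $S$ and strictly by one. (\textsl{Strategy-proofness} is the case $|S|=1$.)
\end{enumerate}
A rule has one of these properties if all its welfare rules do. We write $\Wc$ for the set of admissible welfare rules for $\Nc$.
\end{definition}

The other two properties refer to the houses themselves. For $N'\subseteq N$, let $R|_{N'}$ consist of the preferences of the agents in $N'$ over $T_{N'}$.

\begin{definition}[Non-bossiness and consistency]
A rule $f$ is \textsl{non-bossy} if $f_i(N,(R'_i,R_{-i}))=f_i(N,R)$ always implies $f(N,(R'_i,R_{-i}))=f(N,R)$. It is \textsl{consistent} if $f(N',R|_{N'})$ agrees with $f(N,R)$ on $N'$ whenever the coalition $N'$ is a union of trading cycles of $f(N,R)$.
\end{definition}

A profile $R'$ is a \emph{monotonic transformation} of $R$ at $x$ if, for each $i$, every type that $R'_i$ ranks above $x_i$ is also ranked above $x_i$ by $R_i$. A welfare rule $W$ is \textsl{monotonic} if $W(R')=W(R)$ for each monotonic transformation $R'$ of $R$ at $W(R)$. The next lemma is standard \citep{Takamiya2001,RootAhn2020}; see also \citet[Proposition~1]{Klaus2026}.

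\begin{lemma}[Monotonicity]\label{lem:mono}
A welfare rule is \textsl{group strategy-proof} if and only if it is \textsl{monotonic}. In that case, an agent who changes his report and still receives the same type leaves the whole type allocation unchanged.
\end{lemma}

\begin{proof}
Let $W$ be \textsl{group strategy-proof}. If a change of report by $i$ changed the type of $j$ but not that of $i$, then $\{i,j\}$ could manipulate at one of the two profiles. This proves the second statement. By \textsl{strategy-proofness}, a monotonic transformation of one agent's preferences leaves his type unchanged. Changing preferences one at a time shows that $W$ is \textsl{monotonic}.

Conversely, let $W$ be \textsl{monotonic}, and let all members of $S$ weakly prefer $y=W(R'_S,R_{-S})$ to $x=W(R)$. For each $i\in S$, move $y_i$ to the top of $R_i$. The resulting profile is a monotonic transformation of $R$ at $x$ and of $(R'_S,R_{-S})$ at $y$. Hence, $x=y$.
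\end{proof}

Let $W$ be admissible. Agent $i$ \emph{can obtain} $t$ at $R$ if $W_i(R'_i,R_{-i})=t$ for some $R'_i$. Each agent receives the best type that he can obtain. By Lemma~\ref{lem:mono}, moving a type that he cannot obtain to the top of his ranking does not change the outcome.

Agent $i$ \emph{demands} $t$ if he ranks $t$ first and, in case $t\neq\tau_i$, ranks $\tau_i$ second. He is \emph{inactive} if he demands $\tau_i$. An inactive agent stays, and an agent who stays can be made inactive without changing the outcome. By \textsl{individual rationality} and \textsl{monotonicity}, the order of the types below an agent's own type is irrelevant. We may therefore write $W(d)$ for the outcome at a \emph{demand profile} $d$, at which each agent $i$ demands $d_i$.

\begin{lemma}[Three tools]\label{lem:tools}
Let $W$ and $W'$ be admissible welfare rules for $N$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
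\item If $W$ and $W'$ agree at all demand profiles, then $W=W'$.
\item If $k$ stays at $W(R)$, and $j\neq k$ can obtain $t$ once $k$ is made inactive, then $j$ can obtain $t$ at $R$.
\item Let $E$ be a set of type allocations such that, for each $R$, $W(R)\in E$ if and only if $W'(R)\in E$. Then the welfare rule that selects $W'(R)$ if $W(R)\in E$, and $W(R)$ otherwise, is admissible. We say that it \emph{switches from $W$ to $W'$ on $E$}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on the number of agents whose preferences are not demands. Let $i$ be such an agent at $R$. He can obtain a type if and only if he receives it when he demands it. By induction, he can obtain the same types under $W$ and $W'$. Letting him demand the best of them changes neither outcome, and the induction hypothesis applies to the new profile.

(b) Otherwise, move $t$ to the top of $R_j$ and then make $k$ inactive. Neither step changes the outcome. Agent $j$ now ranks $t$ first and can obtain it, but does not receive it, a contradiction.

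(c) The new welfare rule selects $x$ at the same profiles as $W'$ if $x\in E$, and at the same profiles as $W$ if $x\notin E$. It is therefore \textsl{monotonic}. The other two properties hold profile by profile.
\end{proof}

\subsection*{TTC rules with fixed tie-breaking}

A \emph{tie-breaking structure} $\succ$ gives each agent $i$ a linear order $\succ_i$ over $\Nc$, in which he need not come first. It is \emph{common} if all agents have the same order. The rule $\varphi^\succ$ is computed as follows. Each remaining agent $i$ considers his best type that still has a remaining owner, and points to the remaining owner of that type whom $\succ_i$ ranks highest. The members of a cycle leave, each with the house of the agent to whom he points, and the step is repeated. As is well known, the outcome does not depend on the order in which cycles leave. We call $\varphi^\succ$ a \emph{TTC rule}, and we write $V^\succ$ for the welfare rule that it induces for the coalition at hand.

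\begin{citedtheorem}[\citealp{Ma1994}]\label{thm:ma}
If no two members of $N$ own the same type, then TTC is the only welfare rule for $N$ that is \textsl{individually rational}, \textsl{Pareto efficient}, and \textsl{strategy-proof}.
\end{citedtheorem}

\begin{citedtheorem}[{\citealp{Ehlers2014,SandholtzTai2026}; see \citealp[Lemma~1]{Klaus2026}}]\label{thm:ttc}
Every TTC rule satisfies the five properties.
\end{citedtheorem}

\section{The welfare content of non-bossiness and consistency}\label{sec:content}

We first show that, under an admissible welfare rule, two parts of the market that share no type and do not trade with each other are independent.

\begin{proposition}[Separability]\label{prop:sep}
Let $W$ be an admissible welfare rule for $N$. Partition $T_N$ into $T^1$ and $T^2$, with sets of owners $N^1$ and $N^2$. If all agents in $N^1$ receive types in $T^1$ at $W(R)$, then they receive the same types when all agents in $N^2$ are made inactive.
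\end{proposition}

\begin{proof}
Call a profile \emph{separated} if each agent ranks all types of the other part below his own type. At both profiles in the statement, each part receives its own types. Hence, moving the types of the other part to the bottom of every ranking is a monotonic transformation at both, and we may assume that both are separated. It therefore suffices to show that, among separated profiles, the report of an agent $i\in N^2$ does not affect the type of an agent $j\in N^1$.

Suppose, by contradiction, that $R$ and $R'=(R'_i,R_{-i})$ are separated and that $j$ strictly prefers $t=W_j(R)$ to $W_j(R')$. Let $u=W_i(R)$. Then $t\in T^1$ and $u\in T^2$. We keep the reports of all agents other than $i$ and $j$ fixed.

Let $Q_i$ and $Q'_i$ be obtained from $R_i$ and $R'_i$ by moving $t$ to the top. When $j$ reports $R_j$, \textsl{individual rationality} gives all houses with types in $T^1$ to $N^1$, so $i$ cannot obtain $t$. Thus, the outcomes at $(Q_i,R_j)$ and $(Q'_i,R_j)$ are $W(R)$ and $W(R')$. Consequently,
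\begin{equation}\label{eq:obtain}
j\text{ can obtain }t\text{ when }i\text{ reports }Q_i,\text{ but not when }i\text{ reports }Q'_i.
\end{equation}
Moreover, $j$ can obtain $u$ when $i$ reports $Q_i$. Otherwise, moving $u$ to the top of $R_j$ would leave the outcome at $W(R)$, and $i$ and $j$ would both gain by exchanging their houses.

Let $Q_j$ rank $u$ first, and let $Q'_j$ rank $t$ first and $u$ second. Let $y$ be the outcome at $(Q_i,Q_j)$. Since $y_j=u$, some agent in $N^2$ receives a type in $T^1$. By \textsl{individual rationality}, this agent is $i$ and $y_i=t$. We now make three changes of report, applying Lemma~\ref{lem:mono} each time.
\begin{itemize}[nosep]
\item At $(Q'_i,Q_j)$, agent $i$ ranks $t$ first and can obtain it, so the outcome is $y$.
\item At $(Q'_i,Q'_j)$, agent $j$ can obtain $u$ but, by \eqref{eq:obtain}, not $t$, so the outcome is $y$.
\item At $(Q_i,Q'_j)$, agent $i$ again ranks $t$ first and can obtain it, so the outcome is $y$.
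\end{itemize}
At the last profile, $j$ ranks $t$ first and receives $u$. This contradicts \eqref{eq:obtain}.
\end{proof}

A coalition $N'\subseteq N$ is \emph{type-closed} in $N$ if no type is owned both in $N'$ and in $N\setminus N'$.

\begin{theorem}[Welfare content of the five properties]\label{thm:content}
A family $(W^N)$ of welfare rules, one for each coalition, is induced by a rule with the five properties if and only if each $W^N$ is admissible and
\begin{equation}\label{eq:star}
W^{N'}(R|_{N'})=W^N(R)|_{N'}\tag{$*$}
\end{equation}
whenever $N'$ is type-closed in $N$ and all agents in $N\setminus N'$ are inactive at $R$.
\end{theorem}

\begin{proof}
\emph{Necessity.} In the situation of \eqref{eq:star}, the agents in $N\setminus N'$ stay, and they own all houses of their types. Hence, $N'$ is a union of trading cycles, and \textsl{consistency} yields \eqref{eq:star}.\smallskip

\noindent\emph{Sufficiency.} Given a feasible type allocation $x$ for $N$, form the directed multigraph on $T_N$ with one arc from $\tau_i$ to $x_i$ for each $i\in N$, loops included. At each vertex, in-degree equals out-degree. The \emph{components} of $x$ are the sets of agents whose arcs form the connected components of this graph.

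For each coalition $C$ and each feasible type allocation $y$ for $C$ with a single component, fix an Euler tour. This is a cyclic order $i_1,\ldots,i_k$ of $C$ with $y_{i_l}=\tau_{i_{l+1}}$ for each $l$, indices being taken modulo $k$. Let $\mu^{C,y}$ give $h(i_{l+1})$ to $i_l$. This matching induces $y$ and has a single trading cycle. Now let $f(N,R)$ be the union of the matchings $\mu^{C,x|_C}$ over the components $C$ of $x=W^N(R)$. Then $f$ induces $(W^N)$, so it satisfies the first three properties.

The matching $f(N,R)$ depends on $R$ only through $W^N(R)$. By Lemma~\ref{lem:mono}, $f$ is \textsl{non-bossy}.

Finally, let $N'$ be a union of trading cycles of $f(N,R)$, that is, a union of components of $x=W^N(R)$. Then $N'$ is type-closed in $N$, and its members receive types in $T_{N'}$. By Proposition~\ref{prop:sep}, they receive the same types when $N\setminus N'$ is made inactive. Hence, \eqref{eq:star} gives $W^{N'}(R|_{N'})=x|_{N'}$. The components of $x|_{N'}$ are the components of $x$ contained in $N'$, so $f(N',R|_{N'})$ agrees with $f(N,R)$ on $N'$. Thus, $f$ is \textsl{consistent}.
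\end{proof}

\begin{corollary}[No welfare content for a fixed population]\label{cor:content}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Every $W\in\Wc$ is induced on $\Nc$ by a rule with the five properties.
\item If there are two types, then every family of admissible welfare rules, one for each coalition, is induced by a rule with the five properties.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Given $(N,R)$, append the types outside $T_N$, in a fixed order, at the bottom of each $R_i$, and let the agents outside $N$ be inactive. Let $W^N(R)$ be the restriction to $N$ of the outcome of $W$ at this profile. Since inactive agents stay, $W^N(R)$ is feasible, and $W^N$ inherits admissibility from $W$. The two sides of \eqref{eq:star} come from profiles at which all agents outside $N'$ are inactive, so that the members of $N'$ receive types in $T_{N'}$. Their rankings on the left arise from those on the right by moving the other types to the bottom. Hence, \textsl{monotonicity} yields \eqref{eq:star}.

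(b) If $N'\subsetneq N$ is type-closed, then $T_{N'}$ is a singleton, and \eqref{eq:star} follows from \textsl{individual rationality}.
\end{proof}

\begin{remark}[Agents who stay]
Like the rule of \citet[Appendix~B]{Klaus2026}, our construction may move an agent who stays to another house of his own type. With two types, Corollary~\ref{cor:content}(a) does not need such moves. Take the family $(W^N)$ from its proof, let each agent who stays keep his house, and place all agents who trade in one cycle that depends only on who they are. This rule is \textsl{non-bossy} as before. It is also \textsl{consistent}: removing agents who stay changes nothing, and if the agents who trade are removed, then \textsl{Pareto efficiency} of the original outcome leaves no \textsl{individually rational} trade among the rest.
\end{remark}

\section{The type compositions that admit a counterexample}\label{sec:class}

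We begin by describing all admissible welfare rules for two types $a$ and $b$, with sets of owners $A$ and $B$. A profile is then a pair $(X,Y)$, where $X\subseteq A$ and $Y\subseteq B$ are the agents who prefer the other type. A \emph{$k$-choice function} on $A$ assigns to each $X\subseteq A$ with $|X|\geq k$ a $k$-element subset $C(X)\subseteq X$, such that
\begin{equation}\label{eq:irc}
C(X)\subseteq X'\subseteq X\quad\text{implies}\quad C(X')=C(X).
\end{equation}
Condition \eqref{eq:irc} is the irrelevance of rejected contracts of \citet{AygunSonmez2013}. It holds, for example, if $C$ picks the $k$ best agents in a linear order.

\begin{lemma}[Two types]\label{lem:two}
With two types, the members of $\Wc$ correspond one-to-one to the families consisting of a $|Y|$-choice function $C_Y$ on $A$ for each $Y\subseteq B$ and an $|X|$-choice function $D_X$ on $B$ for each $X\subseteq A$. The agents who trade at $(X,Y)$ are $C_Y(X)\cup Y$ if $|X|\geq|Y|$, and $X\cup D_X(Y)$ if $|X|\leq|Y|$.
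\end{lemma}

\begin{proof}
\textsl{Individual rationality} and \textsl{Pareto efficiency} hold at $(X,Y)$ if and only if the agents who trade are $\min\{|X|,|Y|\}$ members of $X$ and equally many members of $Y$. A monotonic transformation consists of making some of the agents who stay inactive. Hence, \textsl{monotonicity} amounts to \eqref{eq:irc} for each $C_Y$ and each $D_X$.
\end{proof}

For $aaabb$, Lemma~\ref{lem:two} gives $|\Wc|=6^2\cdot3\cdot2^3=864$, the number computed by \citet{Klaus2026}.

To show that a welfare rule is not induced by a TTC rule, we must allow for inactive agents who point to other owners of their type. The next lemma does so.

\begin{lemma}[A guaranteed partner]\label{lem:partner}
Fix a coalition, a tie-breaking structure $\succ$, an agent $i$, and a non-empty set $X$ of owners of a type $t\neq\tau_i$. There is an agent $\sigma\in X$ who receives $\tau_i$ under $V^\succ$ at every profile at which $i$ demands $t$, the agents in $X$ demand $\tau_i$, and the other owners of $t$ are inactive. If $X$ contains all owners of $t$ in the coalition, then the member of $X$ whom $\succ_i$ ranks highest is such an agent.
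\end{lemma}

\begin{proof}
First let cycles of inactive owners of $t$ leave until there is none. The path of pointers from $i$ then passes through inactive owners of $t$ until it reaches some $\sigma\in X$. This agent is the same at all profiles in the statement. As long as $\sigma$ remains, a cycle that meets the path contains $\sigma$, so $i$ remains as well. Hence, $\sigma$ points to an owner of $\tau_i$ when he leaves. If $X$ contains all owners of $t$, then $i$ points directly to $\sigma$.
\end{proof}

\begin{theorem}[Classification]\label{thm:class}
Let $m\geq2$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Every rule with the five properties induces on $\Nc$ the welfare rule of some TTC rule if and only if $n\leq m+1$ or the type composition is $a\cdots ab$ or $aabb$.
\item Every rule with the five properties is welfare equivalent, on all coalitions, to some TTC rule if and only if $n\leq m+1$.
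\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Corollary~\ref{cor:content}(a), the question is whether every $W\in\Wc$ equals some $V^\succ$. We show that this is so in Cases~1 and~2, and not so in Cases~3 to~5, which cover all other compositions.\smallskip

\noindent\emph{Case 1: $n\leq m+1$.} For $n=m$, apply Theorem~\ref{thm:ma}. Let $n=m+1$, and let agents $1$ and $2$ own type $a$. For $i\notin\{1,2\}$, consider the profile at which $i$ demands $a$, agents $1$ and $2$ demand $\tau_i$, and all others are inactive. Exactly one of agents $1$ and $2$ receives $\tau_i$ under $W$; call him $\pi(i)$. Let $\succ_i$ rank $\pi(i)$ above the other owner of $a$. By Lemma~\ref{lem:tools}(a), it suffices to show that $W(d)=V^\succ(d)$ for each demand profile $d$.

Draw an arc from $\tau_k$ to $d_k$ for each agent $k$ who is not inactive. An \textsl{individually rational} type allocation carries out a collection of arc-disjoint simple cycles of this graph. Each type other than $a$ has at most one outgoing arc. Hence, a cycle that avoids $a$ meets no other cycle, at most one cycle $Z_1$ uses the arc of agent $1$, and at most one cycle $Z_2$ uses that of agent $2$. Unless $Z_1$ and $Z_2$ both exist and share an arc, \textsl{Pareto efficiency} requires all cycles to be carried out, and we are done.

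If they share an arc, then both return to $a$ by the arc of the same agent $i\notin\{1,2\}$. Exactly one of them is carried out, along with all cycles that avoid $a$. Under $V^\succ$, this is $Z_{\pi(i)}$. By symmetry, we may suppose that $W$ carries out $Z_2$, and we must show that $\pi(i)=2$.

Let $d'$ arise from $d$ by letting agent $2$ demand $\tau_i$, and let $d''$ arise from $d'$ by letting agent $1$ demand $\tau_i$ as well. Agent $1$ stays at $W(d)$. If he were inactive, agent $2$ could obtain $\tau_i$, by \textsl{Pareto efficiency}. By Lemma~\ref{lem:tools}(b), agent $2$ receives $\tau_i$ at $d'$. Thus, $Z_1$ is not carried out at $d'$, and so agent $1$ cannot obtain $d_1$ at $d'$ or, equivalently, at $d''$. If agent $2$ were inactive, agent $1$ could obtain $d_1$ through $Z_1$. By Lemma~\ref{lem:tools}(b) again, agent $2$ does not stay at $W(d'')$. Hence, at $d''$, agent $2$ receives $\tau_i$, while agents $1$ and $i$ receive $a$. Proposition~\ref{prop:sep} with $T^1=\{a,\tau_i\}$ now yields $\pi(i)=2$.\smallskip

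\noindent\emph{Case 2: $a\cdots ab$ or $aabb$.} In Lemma~\ref{lem:two}, only $1$-choice functions ever have a choice to make. By \eqref{eq:irc}, a $1$-choice function maximizes a linear order: rank first the agent chosen from the whole set, second the agent chosen from the rest, and so on. Let each agent $i$ rank himself first and rank the owners of the other type in the order given by $C_{\{i\}}$ or $D_{\{i\}}$. The resulting TTC rule induces $W$.\smallskip

\noindent\emph{Case 3: $m=2$, $|A|\geq3$, and $|B|\geq2$.} We extend the example of \citet{Klaus2026}. Fix $j\in A$ and distinct $i,i'\in B$. In Lemma~\ref{lem:two}, let $C_{\{i\}}$ follow an order with $j$ first, let $C_{\{i,i'\}}$ follow an order with $j$ last, and choose the other choice functions arbitrarily. No member of $A$ receives $b$ at both $(A,\{i\})$ and $(A,\{i,i'\})$. By Lemma~\ref{lem:partner}, this welfare rule is not of the form $V^\succ$.\smallskip

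\noindent\emph{Case 4: $m\geq3$, and two types $s$ and $t$ have at least two owners each.} Let $u$ be a third type and let $\succ$ be common. In its order, let $i',i$ be the first two owners of $s$, let $j,j'$ be the first two owners of $t$, and let $k$ be the first owner of $u$. Obtain $\succ'$ by swapping $j$ and $j'$ in $\succ_i$. No agent points to $i$ while $i'$ remains, so $i'$ receives the same type under $V^\succ$ and $V^{\succ'}$. By Lemma~\ref{lem:tools}(c), we obtain $W\in\Wc$ by switching from $V^\succ$ to $V^{\succ'}$ on $\{x:x_{i'}=u\}$.

Let $i$ demand $t$, let $j$ and $j'$ demand $s$, and let all others be inactive. Then $j$ trades and $j'$ stays. If, instead of being inactive, $i'$ demands $u$ and $k$ demands $s$, then these two trade with each other, $j'$ trades, and $j$ stays. By Lemma~\ref{lem:partner} with $X=\{j,j'\}$, no TTC rule induces $W$.\smallskip

\noindent\emph{Case 5: $m\geq3$, one type $a$ has at least three owners, and all other types have one.} Let $A\supseteq\{1,2,3\}$ be the owners of $a$, and let agents $4$ and $5$ own $b$ and $c$. Under $\succ$, let every agent rank agent $1$ first within $A$, let agent $4$ rank agent $2$ second within $A$, and let agent $5$ rank agent $3$ second. Obtain $\succ'$ by swapping agents $2$ and $3$ in $\succ_4$. All pointers agree under $\succ$ and $\succ'$ while agent $1$ remains. Hence, we obtain $W\in\Wc$ by switching from $V^\succ$ to $V^{\succ'}$ on $\{x:x_1=c\}$. Table~\ref{tab:five} records $W$ at five demand profiles.

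\begin{table}[ht]
\centering
\begin{tabular}{c|cccc|l}
 & agent $1$ & $A\setminus\{1\}$ & agent $4$ & agent $5$ & under $W$\\
\hline
(i) & $b$ & $b$ & $a$ & $c$ & agent $1$ receives $b$\\
(ii) & $a$ & $b$ & $a$ & $c$ & agent $2$ receives $b$\\
(iii) & $c$ & $b$ & $a$ & $a$ & agent $3$ receives $b$\\
(iv) & $c$ & $c$ & $b$ & $a$ & agent $1$ receives $c$\\
(v) & $a$ & $c$ & $b$ & $a$ & agent $3$ receives $c$\\
\end{tabular}
\caption{Demands in Case~5. All other agents are inactive.}\label{tab:five}
\end{table}

Suppose, by contradiction, that $W=V^{\succ^*}$. By (i) and (iv), agents $4$ and $5$ both rank agent $1$ first within $A$ under $\succ^*$. Let $e$ be the member of $A$ whom $\succ^*_1$ ranks highest. If $e\neq1$, then $e$ receives $b$ at (ii) and $c$ at (v), so $e=2$ and $e=3$. If $e=1$, then at both (ii) and (iii) agent $4$ trades with the agent whom he ranks second within $A$, and this agent is both $2$ and $3$. Either way we have a contradiction.\smallskip

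(b) Let $n\leq m+1$ and let $f$ have the five properties. By (a), some $\varphi^\succ$ induces the same welfare rule as $f$ on $\Nc$. A coalition that contains two owners of one type is type-closed in $\Nc$, so $f$ and $\varphi^\succ$ induce the same welfare rule for it by \eqref{eq:star}. For all other coalitions, they do so by Theorem~\ref{thm:ma}.

Now let $n\geq m+2$. Then there are types $s\neq t$ and four distinct agents such that
\begin{equation}\label{eq:four}
\tau_i=s,\qquad \tau_j=\tau_{j'}=t,\qquad \tau_e\in\{s,t\}.
\end{equation}
Let $\succ_i$ rank $j$ first among the owners of $t$, and obtain $\succ'$ by swapping $j$ and $j'$ in $\succ_i$. Let $W^N=V^\succ$ if $e\in N$, and $W^N=V^{\succ'}$ otherwise. Each TTC rule satisfies \eqref{eq:star}, so we only need to check \eqref{eq:star} for $e\in N\setminus N'$. Then $N'$ contains no owner of $s$ or no owner of $t$. Hence, $V^\succ$ and $V^{\succ'}$ coincide for $N'$, and \eqref{eq:star} holds. By Theorem~\ref{thm:content}, a rule with the five properties induces $(W^N)$.

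In the coalitions $\{i,j,j'\}$ and $\{e,i,j,j'\}$, let $i$ demand $t$ and let everyone else demand $s$. The only owner of $t$ who trades is $j'$ in the first coalition and $j$ in the second. By Lemma~\ref{lem:partner}, a welfare equivalent TTC rule would need agent $i$ to rank each of $j$ and $j'$ above the other.
\end{proof}

\section{The number of counterexamples and their distance from TTC}\label{sec:count}

By Corollary~\ref{cor:content}(a), $|\Wc|$ is the number of welfare rules for $\Nc$ that the five properties allow. At most $(n!)^n\leq2^{n^2\log_2n}$ of them come from TTC rules.

\begin{theorem}[The number of rules]\label{thm:count}
If $2\leq m\leq n-2$, then
\[
\frac{4K}{n^4}\ \leq\ \log_2|\Wc|\ \leq\ \min\{K^2,\ n\,m^n\}.
\]
\end{theorem}

For the lower bound, we let the last tie depend on the trades of all other agents. We encode these trades by walks on the set of types. The link between walks and successively removed cycles is familiar from \citet{Wilson1996} and \citet{AbdulkadirogluSonmez1999}.

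\begin{proof}
\emph{Lower bound.} Choose agents as in \eqref{eq:four}, and let $r=\tau_e$ and $N_0=\Nc\setminus\{i,j,j'\}$. Let $\succ$ be common, with $i$ the last owner of $s$ and $j,j'$ the last two owners of $t$, in this order. Obtain $\succ'$ by swapping $j$ and $j'$ in $\succ_i$.

Consider the words $u_1\cdots u_{n-3}$ that start with $u_1=r$ and in which each type occurs as often as it is owned in $N_0$. Their number is
\[
L=\frac{K\,P}{n(n-1)(n-2)(n-3)}\geq\frac{4K}{n^4},
\]
where $P=q_s(q_s-1)q_t(q_t-1)$ if $r=s$, and $P=q_sq_t(q_t-1)(q_t-2)$ if $r=t$. Given a word, if $u_l$ is the $p$-th occurrence of its type, let $k_l$ be the $p$-th owner of that type in the common order. Define a feasible type allocation $w$ for $N_0$ by $w_{k_l}=u_{l+1}$, where $u_{n-2}=r$. The word can be read off from $w$ letter by letter. Hence, we obtain a set $\Omega$ of $L$ distinct type allocations for $N_0$.\smallskip

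\noindent\emph{Claim. For each $w\in\Omega$ and each $R$, $V^\succ(R)|_{N_0}=w$ if and only if $V^{\succ'}(R)|_{N_0}=w$.}\smallskip

While some owner of $r$ in $N_0$ remains, the same cycles are present under $\succ$ and $\succ'$. Indeed, only the pointer of $i$ can differ. If $r=s$, no agent points to $i$, and if $r=t$, his pointer is the same. Let cycles leave one at a time until no owner of $r$ in $N_0$ remains, and let $S$ be the set of agents who have left. They receive the same houses under both rules, and these are the houses that they own. Since $\succ$ is common, the owners of each type leave in the common order.

Suppose that one of the two outcomes agrees with $w$ on $N_0$. It suffices to show that $N_0\subseteq S$. If not, let $l$ be the first position with $k_l\notin S$, and let $u_l$ be the $p$-th occurrence of type $u$. Then $S$ contains exactly $p-1$ owners of $u$. On the other hand, $u\neq r$, so none of the first $p$ occurrences of $u$ is at position $1$. The $p$ agents at the positions just before these occurrences belong to $S$ and receive $u$. This contradiction proves the claim.\smallskip

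By the claim and Lemma~\ref{lem:tools}(c), each $\Omega'\subseteq\Omega$ yields a member of $\Wc$, which switches from $V^\succ$ to $V^{\succ'}$ on $\{x:x|_{N_0}\in\Omega'\}$. To see that these $2^L$ welfare rules are distinct, fix $w\in\Omega$. Let each $k\in N_0$ demand $w_k$, let $i$ demand $t$, and let $j$ and $j'$ demand $s$. The demands in $N_0$ are feasible for $N_0$, so its members point to one another and form a cycle. After this cycle leaves, the same is true of the remaining members. Thus, all of $N_0$ can leave first, with $w$. Agent $i$ then trades with $j'$ if $w\in\Omega'$, and with $j$ otherwise. Hence, the welfare rule determines $\Omega'$.\smallskip

\noindent\emph{Upper bounds.} By Lemma~\ref{lem:tools}(a), a welfare rule $W\in\Wc$ is determined by its values at the $m^n$ demand profiles. Each value is determined by the set of agents who trade. This gives the bound $n\,m^n$.

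Call feasible type allocations $x$ and $y$ \emph{compatible} if $x_k=y_k$ for each agent $k$ who trades at both. For such a pair, let $d^{xy}=d^{yx}$ be the profile at which each agent who trades at $x$ or $y$ demands the type that he receives there, and all others are inactive. Let $d$ be a demand profile, let $x=W(d)$, and let $y$ be feasible and \textsl{individually rational} at $d$. Then $x$ and $y$ are compatible, and $d^{xy}$ arises from $d$ by making some agents who stay at $x$ inactive. Thus, $W(d^{xy})=x$. It follows that, among the feasible and \textsl{individually rational} type allocations at $d$, $W(d)$ is the unique $x$ with $W(d^{xy})=x$ for all $y$. Hence, $W$ is determined by the set of compatible pairs $(x,y)$ with $W(d^{xy})=x$, and there are at most $2^{K^2}$ such sets.
\end{proof}

The gap between $K$ and $K^2$ cannot be closed, since each is the right power for some type compositions.

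\begin{proposition}[Both powers of $K$ occur]\label{prop:sharp}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If each of $m\geq2$ types has the same number $q\geq2$ of owners, then $\log_2|\Wc|=K^{1+o(1)}=m^{(1+o(1))n}$ as $n=mq\to\infty$.
\item If $m=2$, $|B|=q\geq2$ is fixed, and $|A|=p\to\infty$, then $\log_2|\Wc|=\Theta(K^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The number $m^n$ is a sum of $\binom{n+m-1}{m-1}\leq(3(q+1))^m$ multinomial coefficients, of which $K$ is the largest. Since $\max\{m,q\}\to\infty$, we have $m\log(3(q+1))=o(n\log m)$. Hence, $K=m^{(1-o(1))n}$, and the bounds $4K/n^4$ and $n\,m^n$ give the result.

(b) Since $K=\binom{p+q}{q}\leq(p+1)^q$, by Theorem~\ref{thm:count} and Lemma~\ref{lem:two} it suffices to construct $2^{\lfloor p/(2q)\rfloor^{2q}}$ distinct $q$-choice functions on $A$. Split $A$ into $2q$ blocks of size at least $\lfloor p/(2q)\rfloor$. A \emph{transversal} consists of one agent from each block. A $q$-element set is \emph{crowded} if it contains two agents from one block. It is a \emph{half} if it consists of one agent from each of the first $q$ blocks, or of one from each of the last $q$ blocks. Order the $q$-element sets linearly, with the crowded sets first and the halves next. If $X$ is a transversal, let $C(X)$ be either of its two halves. Otherwise, let $C(X)$ be the first $q$-element subset of $X$.

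To verify \eqref{eq:irc}, let $C(X)\subseteq X'\subsetneq X$. If $X'$ were a transversal, then $X$ would contain two agents from one block, and $C(X)$ would be crowded and hence not contained in $X'$. Thus, $C(X')$ is the first $q$-element subset of $X'$. If $X$ is not a transversal, this is $C(X)$. If $X$ is a transversal, then $X'$ contains no crowded set and no half other than $C(X)$, so again $C(X')=C(X)$. There is one free binary choice for each transversal, which gives the required number.
\end{proof}

Finally, we ask how well TTC rules approximate the other rules when there are two types. Let $\delta(W,W')$ be the number of agents who receive different types under $W$ and $W'$, averaged over the $2^n$ profiles. The largest distance from the class of TTC rules that the five properties allow is
\[
\rho=\max_{W\in\Wc}\ \min_{\succ}\ \delta(W,V^\succ).
\]
At a profile $(X,Y)$, write $k=\min\{|X|,|Y|\}$ and $l=\max\{|X|,|Y|\}$. Let $\Delta$ be the average over all profiles of $2k(l-k)/l$, which we take to be $0$ if $l=0$.

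\begin{theorem}[Distance from TTC rules]\label{thm:far}
Let $m=2$. Then $\rho\leq\Delta\leq(3-2\sqrt2)\,n$. If each type has at least $5\log_2n$ owners, then $\rho\geq\Delta-1$. If $n\to\infty$ and $|B|/|A|\to\sqrt2-1$, then $\rho/n\to3-2\sqrt2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:two}, two admissible welfare rules can differ at $(X,Y)$ only in which $k$ of the $l$ agents on the longer side trade. The symmetric difference between a fixed and a uniformly random $k$-element subset of these agents has expected size $2k(l-k)/l$.\smallskip

\noindent\emph{Upper bound.} Under a common tie-breaking structure, the first $k$ agents on the longer side trade. If the common order is uniformly random, then $\delta(W,V^\succ)$ has expectation $\Delta$ for each $W\in\Wc$. Hence, $\rho\leq\Delta$. Moreover, $2k(l-k)/l=2(k+l)\,g(k/l)$, where $g(\lambda)=\lambda(1-\lambda)/(1+\lambda)$. On $[0,1]$, $g$ has maximum $3-2\sqrt2$, attained at $\sqrt2-1$. Since the average of $k+l$ is $n/2$, we get $\Delta\leq(3-2\sqrt2)\,n$.\smallskip

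\noindent\emph{Lower bound.} Draw $W\in\Wc$ by letting each $C_Y$ and each $D_X$ follow its own uniformly random order, independently. Fix any tie-breaking structure $\succ$. Then $\delta(W,V^\succ)$ has expectation $\Delta$. It is a sum of independent terms, one for each choice function, which collects the profiles at which that function makes a choice. The $2^{|B|}$ terms for the functions $C_Y$ lie in $[0,n2^{-|B|}]$, and the $2^{|A|}$ terms for the functions $D_X$ lie in $[0,n2^{-|A|}]$. The squared lengths of these intervals sum to
\[
v=n^2\bigl(2^{-|A|}+2^{-|B|}\bigr)\leq2n^{-3}.
\]
By the inequality of \citet{Hoeffding1963}, the probability that $\delta(W,V^\succ)\leq\Delta-1$ is at most $\exp(-2/v)\leq\exp(-n^3)$. There are $(n!)^n<\exp(n^3)$ tie-breaking structures. Hence, some $W$ satisfies $\delta(W,V^\succ)>\Delta-1$ for all of them.

If $|B|/|A|\to\sqrt2-1$, then at a uniformly random profile $k/l\to\sqrt2-1$ and $(k+l)/n\to1/2$ in probability. Thus, $\Delta/n\to3-2\sqrt2$, and the last statement follows.
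\end{proof}

\subsection*{Concluding remarks}

The counterexample of \citet{Klaus2026} departs from a TTC rule for two agents at one profile. The same five properties allow, in suitable large two-type markets, a rule that departs from every TTC rule for about $17$ percent of the agents on average. Up to one agent, the best fixed tie-breaking approximates this rule no better than a random common order does.

Three limits of our results should be noted. The counterexamples and lower bounds remain valid if \textsl{group strategy-proofness} is weakened to \textsl{strategy-proofness}, as in \citet{Ma1994}, but our proofs of Theorem~\ref{thm:content}, of the positive parts of Theorem~\ref{thm:class}, and of the upper bounds in Theorem~\ref{thm:count} use the stronger property. Theorem~\ref{thm:content} concerns \textsl{consistency} in the sense of \citet{Ehlers2014}, and not the type-based variant discussed in \citet[Section~4]{Klaus2026}. Finally, we have determined the distance from TTC rules only for two types.

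\end{document}
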